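\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\newtheorem{mylemma}{Lemma}
\newtheorem{myCo}{Corollary}
\newtheorem{mytheorem}{Theorem}
\title{The exact power law and ambiguous context-free grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Let a probabilistic context-free grammar without empty or unit rules generate exponentially many sentences, and let the mean length of a sentence be finite. The probability of a sentence is the sum of the probabilities of all its parse trees; the grammar may be ambiguous to any degree. Let $p(r)$ be the probability of the $r$th most probable sentence. We prove that for every such grammar $p(r)=r^{-1/\gamma}\exp O((\ln\ln r)^2)$ with some $\gamma\in(0,1)$.

Suppose further that the grammar is irreducible and that some rule contains at least two nonterminals. Then $p(r)$ never has a pure power order. If one pair of letters serves only as brackets around a fixed nonterminal, then, under a non-lattice condition which is also necessary, $p(r)^\gamma\,r\ln^{3/2}r$ has a positive limit, and we express this limit in terms of an entropy. Without brackets, if $\gamma>1/2$ and $p(r)$ has the order $r^{-1/\gamma}(\ln r)^{-b}$, then $3/2\le b\le 3/(2\gamma)$. Both bounds are attained.
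\end{abstract}

{\it Key words:} Power law, Zipf law, Probabilistic context-free grammar, Ambiguity, Entropy, Fractional moments, Tauberian theorem.

\section{Introduction. The statement of the main theorem}

Very simple random mechanisms can produce the Zipf law. The best known one is the monkey model~\cite{miller}, in which letters $\omega_1,\ldots,\omega_n$ and the space $\omega_0$ are typed independently with probabilities $p_1,\ldots,p_n,p_0$. Denote by $p(r)$ the probability of the $r$th most probable word. Conrad and Mitzenmacher~\cite{CM} showed that
\begin{equation}
\label{eq:order}
p(r)\asymp r^{-1/\gamma},
\end{equation}
where $\sum_{i=1}^n p_i^\gamma=1$ (the sign $\asymp$ means that the ratio of the two sides stays between two positive constants). Bochkarev and Lerner~\cite{BL} found the constant in the \textit{exact} law: if some ratio $\log p_i/\log p_j$, $i,j\ge1$, is irrational, then $p(r)^\gamma r\to p_0^\gamma/H$, where $H$ is the entropy of $(p_1^\gamma,\ldots,p_n^\gamma)$. For letters forming a Markov chain, the possible orders of $p(r)$ were studied in~\cite{EFP,BLela}.

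These mechanisms have finite memory, whereas the syntax of a language is recursive. It is natural to ask what remains of the power law for the standard random model of recursion, the probabilistic context-free grammar.

If every sentence has only one parse tree, the generating functions satisfy an algebraic system. The Drmota--Lalley--Woods theorem (see \cite[Chapter~VII]{FS}) then gives a square-root singularity for irreducible nonlinear systems. Reducible systems were treated by Banderier and Drmota~\cite{BD}, and objects of irrational size by Bevan and Cond\'e~\cite{BC}. For unambiguous grammars the exponent $3/2$ below is thus the expected one.

Grammars of natural languages, however, are ambiguous, and a sentence may have exponentially many trees. Its probability is then a sum of products, of the same kind as the partition function of a disordered RNA molecule~\cite{BH}. The algebraic system counts trees rather than sentences; even the generating function for the number of sentences may be transcendental~\cite{Fl}. We know of no earlier proof that $\log p(r)/\log r$ has a limit for the sentences of a general grammar. (De Giuli~\cite{DG} studies a different question, the frequencies of single words in an ensemble of large random grammars.) In this paper the ambiguity is not restricted.

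A \textit{grammar} consists of a finite alphabet of letters, a finite set of nonterminals with a start symbol $S$, and finitely many rules $A\to\beta$, where $A$ is a nonterminal and $\beta$ is a string of letters and nonterminals. The rules with a given left side have positive probabilities that sum to~1. The probability of a derivation tree is the product of the probabilities of its rules. Let $P_A(w)$ be the total probability of the trees with root $A$ that yield the string of letters $w$. Put $P=P_S$, and call $w$ a \textit{sentence} if $P(w)>0$. From now on $p(r)$ is the $r$th term of the non-increasing list of the probabilities of sentences. We call a grammar \textit{admissible} if
\begin{enumerate}
\item[(i)] no right side is empty or is a single nonterminal, and each nonterminal is reachable from $S$;
\item[(ii)] the derivation terminates with probability 1, and the mean length of a sentence is finite;
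\item[(iii)] for some $\lambda>1$ and infinitely many $n$ there are at least $\lambda^n$ sentences of length $n$.
\end{enumerate}
Condition (i) is a standard normalization~\cite{AMP}. If (iii) fails, the number of sentences grows only polynomially with their length~\cite{BG}. We put
\[
\gamma=\inf\Bigl\{s>0:\ \sum\nolimits_w P(w)^s<\infty\Bigr\};
\]
for an admissible grammar $0<\gamma<1$.

A grammar is \textit{irreducible} if each nonterminal is reachable from any other one. (Nonterminals that derive only finitely many strings, such as parts of speech, can be eliminated beforehand by substitution.) It is \textit{linear} if each right side contains at most one nonterminal, and \textit{branching} otherwise.

We say that a grammar \textit{has brackets} if there are two letters $[$ and $]$ and a nonterminal $B$ such that these letters occur in the rules, and occur only in the combination $[B]$. One may think of parentheses or quotation marks. The bracket rules may have arbitrarily small probabilities, and $B$ may also occur without brackets. Replacing each $[B]$ by a new letter $\star$, we obtain another grammar, whose strings we call \textit{skeletons}. Let $P^\circ_A(u)$ be the probability that $A$ derives the skeleton $u$, and let $k(u)$ be the number of stars in $u$.

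\begin{mytheorem}[main]
\label{th:main}
Let an admissible irreducible grammar have brackets.

1. Let the grammar be branching. Then $y=\sum_w P_B(w)^\gamma$ is finite, and $\mu(u)=P^\circ_B(u)^\gamma y^{k(u)-1}$ is a probability distribution on skeletons. Its entropy $H=-\sum_u\mu(u)\ln\mu(u)$ and the variance $\sigma^2$ of $k(u)$ under $\mu$ are finite and positive. If the nonzero numbers $P_B(w)$ do not all belong to one geometric progression, then
\begin{equation}
\label{eq:main}
\lim_{r\to\infty}p(r)^\gamma\,r\ln^{3/2}r=\frac a\sigma\sqrt{\frac H{2\pi}},\qquad a=\sum_u k(u)P^\circ_S(u)^\gamma y^{k(u)}.
\end{equation}

2. Let the grammar be linear. Then $\mu(u)=P^\circ_B(u)^\gamma$ is a probability distribution on skeletons with one star, and its entropy $H$ is finite and positive. If the nonzero numbers $\mu(u)$ are not all integer powers of one number, then
\begin{equation}
\label{eq:mainlin}
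\lim_{r\to\infty}p(r)^\gamma\,r=\frac aH,\qquad a=\sum_{k(u)=1}P^\circ_S(u)^\gamma\sum_{k(u)=0}P^\circ_B(u)^\gamma.
\end{equation}

In both cases $0<a<\infty$. If the arithmetic condition fails, the expression under the limit sign has no finite positive limit.
\end{mytheorem}

In an unambiguous grammar one can enclose occurrences of a nonterminal in new brackets without changing the list $p(r)$. So Theorem~\ref{th:main} covers all admissible irreducible unambiguous grammars. For the rules $S\to\omega_i[S]$, $S\to\omega_0$, formula~(\ref{eq:mainlin}) is the theorem of~\cite{BL}.

The next theorem needs neither brackets nor irreducibility.

\begin{mytheorem}[the power law for an arbitrary grammar]
\label{th:all}
For every admissible grammar there is a constant $C$ such that for all large $r$
\[
\exp\{-C(\ln\ln r)^2\}\le\frac{p(r)}{r^{-1/\gamma}}\le(\ln r)^C.
\]
There is an algorithm which, given an admissible grammar with rational probabilities, computes $\gamma$ with any prescribed accuracy.
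\end{mytheorem}

Without brackets, ambiguity can change the logarithmic factor in~(\ref{eq:main}). To describe how far it can change, put
\[
M(R)=\Bigl(\frac1{\ln R}\sum_{R\le r<R^2}p(r)^\gamma\Bigr)^{1/\gamma}.
\]
This is an average of the ratio $p(r)/r^{-1/\gamma}$ over the indicated ranks. In particular, if
\begin{equation}
\label{eq:b}
p(r)\asymp r^{-1/\gamma}(\ln r)^{-b},
\end{equation}
then $M(R)\asymp(\ln R)^{-b}$.

\begin{mytheorem}[on the logarithmic factor]
\label{th:log}
Let the grammar be admissible.

1. Then $\limsup_{R\to\infty}(\ln R)^{3/(2\gamma)}M(R)>0$.

2. If the grammar is irreducible and branching, then $M(R)=O(1/\ln R)$. In particular, the relation $p(r)\asymp r^{-\alpha}$ is false for every $\alpha$.

3. If, in addition, either $\gamma>1/2$ or no right side contains exactly one nonterminal, then $M(R)=O((\ln R)^{-3/2})$.
\end{mytheorem}

Thus under the assumptions of item~3, which hold for all admissible irreducible grammars in the Chomsky normal form, relation~(\ref{eq:b}) is possible only for
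\begin{equation}
\label{eq:window}
\frac32\le b\le\frac3{2\gamma}.
\end{equation}

The proofs rest on two opposite properties of the exponent $\gamma<1$. The sum of $\gamma$th powers is subadditive, which lets us cut trees into pieces. The $1/\gamma$th power of this sum is superadditive, which lets us glue pieces together. Several ideas are borrowed from statistical mechanics. Lemma~\ref{lem:finite} is a finite-size criterion in the spirit of~\cite{Simon,ASFH}, and Section~5.1 uses a tree-graph inequality as in~\cite{AN}. The lower bound in Theorem~\ref{th:all} parallels a bound for lattice trees~\cite{JvR}. Section~5.2 adapts the grafting of trees~\cite{Madras} and Kesten's pattern argument~\cite{Kesten}.

In Section~2 we restate the problem in terms of sums over trees and contexts. Section~3 contains the finite-size criterion and the proof of Theorem~\ref{th:main}. Theorems~\ref{th:all} and~\ref{th:log} are proved in Sections~4 and~5. In the conclusion we show that both bounds in~(\ref{eq:window}) are attained and list the questions that remain open.

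\section{Equivalent statements. Sums over trees and contexts}

Below $c$ and $C$ are positive constants that depend on the grammar (and on the exponent $s$, when it is present) and may change from line to line. We denote by $d$ the maximal length of a right side.

Let $Q(z)$ be the number of sentences with $P(w)\ge e^{-z}$. For $z=-\ln p(r)$ and any $\eta>0$ we have
\begin{equation}
\label{eq:inverse}
Q(z-\eta)<r\le Q(z).
\end{equation}
Also $p(Q(z)+1)<e^{-z}\le p(Q(z))$ for all large $z$. Therefore, for $0<L<\infty$,
\begin{equation}
\label{eq:equiv}
p(r)^\gamma\,r\ln^\theta r\to L\quad\Longleftrightarrow\quad Q(z)\sim Le^{\gamma z}(\gamma z)^{-\theta}.
\end{equation}

It is convenient to allow \textit{weighted} grammars. Their rules have arbitrary positive weights, condition (i) holds, and each nonterminal derives some string of letters. The \textit{nodes} of a tree are the applications of rules. An \textit{end node} is a node whose right side has no nonterminals. By (i), a tree with $n$ letters has between $n/d$ and $2n$ nodes, and different nodes cover different segments of its yield.

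A \textit{context} from $A$ to $A'$ is a tree with root $A$ in which exactly one nonterminal, the \textit{hole} $A'$, is left unexpanded. It yields a string $uA'v$. Denote by $f_{A,A'}(u,v)$ the total weight of such contexts. A context from $A$ to $A$ is a \textit{loop}. We include the trivial loop, which has no rules and has weight~1. Since a node is determined by the segment that it covers,
\begin{equation}
\label{eq:glue}
\begin{aligned}
f_{A,A''}(uu',v'v)&\ge f_{A,A'}(u,v)\,f_{A',A''}(u',v'),\\
P_A(uwv)&\ge f_{A,A'}(u,v)\,P_{A'}(w).
\end{aligned}
\end{equation}
For $0<s\le1$ put
\[
Z^A_n=\sum_{|w|=n}P_A(w)^s,\qquad F_{A,A'}(i,j)=\sum_{|u|=i,\ |v|=j}f_{A,A'}(u,v)^s,
\]
\[
Z_n=Z_n^S,\qquad U_n=\sum_AZ_n^A+\sum_{A,A'}\ \sum_{i+j=n}F_{A,A'}(i,j).
\]
We write $Z_n(s)$ and so on when $s$ has to be indicated. A tree or a context can be completed to a tree with root $S$ by a fixed context above it and a fixed tree in its hole. For given $i$ and $j$ this completion is injective on yields. Hence~(\ref{eq:glue}) gives, for some constant $g$,
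\begin{equation}
\label{eq:complete}
Z_n^A+\max_{i+j=n}F_{A,A'}(i,j)\le C\max_{n\le m\le n+g}Z_m,\qquad
U_n\le C(n+1)\max_{n\le m\le n+g}Z_m.
\end{equation}

Upper bounds come from the following \textit{cutting principle}. Suppose that each tree of some family is cut into separate rules and \textit{pieces}, which are contexts or complete trees. The \textit{scheme} of the cutting consists of the separate rules, the labels of the roots and holes of the pieces, and the way in which all these parts are joined. The total weight of the trees of the family that yield $w$ is at most a sum of products. The sum runs over the schemes and over the yields of the pieces that assemble into $w$; the factors are the weights of the separate rules and the values of $f$ or $P_A$ at these yields. We apply the inequality $(\sum x_i)^s\le\sum x_i^s$ to this sum and then sum over $w$. For each scheme, and for any prescribed ranges of the lengths of the pieces, the result splits into a product of sums of the numbers $Z_n^A$ and $F_{A,A'}(i,j)$. The trees that give one yield of one piece stay together under the power $s$, so nothing is lost inside a piece.

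Let $\gamma_A$ be defined as $\gamma$, with $P_A$ in place of $P$. By~(\ref{eq:glue}), $\gamma_{A'}\le\gamma_A$ if $A'$ is reachable from $A$.

\begin{mylemma}
\label{lem:basic}
In an admissible grammar, for every nonterminal $A$,
\begin{equation}
\label{eq:size}
P_A(w)\ge e^{-C|w|}\ \mbox{ if }P_A(w)>0,\qquad \sum_{|w|=n}P_A(w)\le Ce^{-cn}.
\end{equation}
The sequence $Z_n^A(s)$ decays exponentially if and only if $s>\gamma_A$. Moreover, $0<\gamma<1$.
\end{mylemma}
{\bf Proof.}\
The first inequality holds because a tree has at most $2|w|$ nodes. Let $v_A<\infty$ be the mean number of nodes in the random tree with root $A$. Let $\varphi_A(\mathbf x)$ be the generating function of the nonterminals in the random right side of $A$. Since $v_A=1+\sum_{A'}v_{A'}\,\partial_{A'}\varphi_A(\mathbf 1)$, for small $\eta>0$ we have
\[
(1+\eta/2)\,\varphi_A(\mathbf 1+\eta\mathbf v)=1+\eta v_A-\eta/2+O(\eta^2)\le1+\eta v_A.
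\]
By induction on the height of trees, the mean value of $(1+\eta/2)^N$, where $N$ is the number of nodes, is at most $1+\eta v_A$. This proves the second inequality.

By~(\ref{eq:size}), for $s'<s$ we have
\[
e^{-C(s-s')n}Z^A_n(s')\le Z^A_n(s)\le(Ce^{-cn})^{s-s'}Z^A_n(s'),
\]
which gives the assertion on the exponential decay. Condition (iii) and~(\ref{eq:size}) imply that $\gamma>0$. Finally, the H\"older inequality gives $Z_n(s)\le C^{n(1-s)}(Ce^{-cn})^s$, so $\gamma<1$.
\quad$\square$

\section{The proof of the main theorem}
\subsection{A finite-size criterion}

In this subsection the grammar is weighted and $s\in(0,1]$ is fixed. Let $\rho$ be the sum of $\max(1,\mbox{weight})$ over all rules. Put
\[
J=6(d+1),\qquad \chi_m=\sum_{0\le n\le m}U_n,\qquad \tau_m=\sum_{m/(2J)\le n\le m}U_n.
\]
Because of the trivial loops, $\chi_m\ge1$.

\begin{mylemma}
\label{lem:finite}
Suppose that for some $m\ge2J$
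\begin{equation}
\label{eq:crit}
\kappa:=\rho^6(4\chi_m)^J\tau_m<1.
\end{equation}
Then $Z_n^A\le\kappa^{n/(2m)}$ for all $A$ and all $n>m$.
\end{mylemma}
{\bf Proof.}\
Take a tree with $n>m$ letters. Call a node \textit{heavy} if it covers more than $m$ letters. The heavy nodes form a subtree that contains the root and has fewer than $n/m$ leaves. Mark the heavy nodes with no heavy children and those with at least two heavy children. There are fewer than $2n/m$ of them.

Each remaining heavy node has exactly one heavy child. Its \textit{load} is the number of letters covered by the node but not by this child. Such nodes form vertical paths, each of which ends just above a marked node. We go down each path and add up the loads. Whenever the sum exceeds $m$, we mark the current node and reset the sum to zero. Different loads count different letters, so fewer than $n/m$ new nodes are marked. The total number $K$ of marked nodes is less than $3n/m$.

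Take the marked nodes as separate rules. The pieces are one context (possibly trivial) above each marked node and the trees rooted at the non-heavy children of marked nodes. Every piece has at most $m$ letters, and the number of pieces is at most $(d+1)K<Jn/(2m)$. The separate rules contain at most $3dn/m\le n/4$ letters. The pieces shorter than $m/(2J)$ also contain at most $n/4$ letters in total. Consequently, at least $n/(2m)$ pieces are \textit{long}, that is, have between $m/(2J)$ and $m$ letters.

A scheme is determined by listing the marked rules in depth-first order and saying which of their nonterminals lead to further marked nodes. So the schemes with $K$ rules, counted with the $s$th powers of the weights of these rules, contribute at most $(2^d\rho)^K$. The set of long pieces can be chosen in at most $2^{(d+1)K}$ ways. A long piece contributes at most $\tau_m<1$, and any other piece at most $\chi_m$. Put $x=2^d\rho\,(2\chi_m)^{d+1}\ge2$. The cutting principle gives
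\[
Z_n^A\le\tau_m^{n/(2m)}\sum_{1\le K<3n/m}x^K\le\tau_m^{n/(2m)}(2x)^{3n/m}=\kappa^{n/(2m)}.
\quad\square
\]

\begin{myCo}
\label{co:sharp}
If $\sum_{A,A'}\sum_{u,v}f_{A,A'}(u,v)^s<\infty$, then all the sequences $Z_n^A$ decay exponentially.
\end{myCo}
{\bf Proof.}\
Every tree is a context with one end node placed in its hole. By the cutting principle, $\sum_nZ_n^A<\infty$. Hence $\sum_nU_n<\infty$. So $\chi_m$ is bounded, $\tau_m\to0$, and~(\ref{eq:crit}) holds for large $m$.
\quad$\square$

\begin{myCo}
\label{co:star}
Let each nonterminal derive a string that contains a given letter~$\star$, and let $k(w)$ be the number of these letters in $w$. If $\sum_wk(w)P(w)^s<\infty$, then all the sequences $Z_n^A$ decay exponentially.
\end{myCo}
{\bf Proof.}\
Fix $A$ and $A'$. Choose a context from $S$ to $A$ with some yield $xAx'$, a string $w'$ derived from $A'$ that contains a star, and one star in $w'$. By~(\ref{eq:glue}), $P(xuw'vx')\ge cf_{A,A'}(u,v)$. The pair $(u,v)$ is determined by the sentence $xuw'vx'$ and the position of the chosen star in it. Thus
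\[
\sum_{u,v}f_{A,A'}(u,v)^s\le C\sum_wk(w)P(w)^s,
\]
and Corollary~\ref{co:sharp} applies.
\quad$\square$

\subsection{The equation for skeletons}

Let the assumptions of Theorem~\ref{th:main} hold. By irreducibility, $\gamma_A=\gamma$ for all $A$.

Any string derived from a nonterminal has balanced brackets. So the two brackets produced by one occurrence of $[B]$ match each other in the sentence, whatever the tree is. A string $w$ therefore determines its skeleton $u$ and the strings $w_1,\ldots,w_{k(u)}$ enclosed in its outermost brackets, and
\begin{equation}
\label{eq:factor}
P_A(w)=P_A^\circ(u)\,P_B(w_1)\cdots P_B(w_{k(u)}).
\end{equation}
Put
\[
D_A(s)=\sum_wP_A(w)^s,\qquad \Phi_A(s,t)=\sum_uP_A^\circ(u)^s\,t^{k(u)},\qquad \Phi=\Phi_B.
\]
By~(\ref{eq:factor}),
\begin{equation}
\label{eq:fixed}
D_A(s)=\Phi_A(s,D_B(s)).
\end{equation}
For real $s$, the iterates of $\Phi(s,\cdot)$ starting from zero are the parts of the sum $D_B(s)$ with bounded depth of brackets. Hence $D_B(s)$ is the least $t\in[0,\infty]$ such that $\Phi(s,t)\le t$. For $s>\gamma$ this value is finite, and its minimality implies that
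\begin{equation}
\label{eq:le1}
\Phi_t(s,D_B(s))\le1,\qquad s>\gamma,
\end{equation}
where the subscript denotes the termwise partial derivative.

The skeleton grammar with the start symbol $B$ satisfies the structural assumptions of Corollary~\ref{co:star}. Indeed, a shortest chain of nonterminals leading from $B$ to $A$ never returns to $B$. It thus uses no bracketed occurrence, and $A$ remains reachable. Further, by irreducibility each nonterminal derives a string with brackets, and hence a skeleton with a star.

It follows that $B$ derives a skeleton with at least two stars if and only if the original grammar is branching. Since derivations terminate, $B$ also derives a skeleton without stars.

\begin{mylemma}
\label{lem:skel}
Put $y=D_B(\gamma)$ in the branching case and $y=1$ in the linear case. Then $y<\infty$, and for some $\varepsilon>0$ all the series $\Phi_A(s,t)$ converge absolutely in the domain $\operatorname{Re}s>\gamma-\varepsilon$, $|t|<y+\varepsilon$. Moreover, $\Phi_t(\gamma,y)=1$.
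\end{mylemma}
{\bf Proof.}\
In the branching case $\Phi_t$ contains a positive power of $t$, so by~(\ref{eq:le1}) the function $D_B(s)$ stays bounded as $s\downarrow\gamma$. In the linear case $\Phi_t$ does not depend on $t$. In both cases the monotone convergence theorem gives $y<\infty$ and $\Phi_t(\gamma,y)\le1$.

In the skeleton grammar, multiply the weight of each rule with $j$ stars by $y^{j/\gamma}$. The $\gamma$th power of the new weight of a skeleton is $P^\circ_A(u)^\gamma y^{k(u)}$. For this weighted grammar with the start symbol $B$ and for $s=\gamma$, the sum in Corollary~\ref{co:star} equals $y\,\Phi_t(\gamma,y)<\infty$. Therefore
\[
\sum_{|u|=n}P_A^\circ(u)^\gamma y^{k(u)}\le Ce^{-cn}
\]
for all $A$. Since $k(u)\le|u|$ and the nonzero values of $P_A^\circ(u)$ lie in $[e^{-C|u|},1]$, the series converge in the larger domain.

Suppose that $\Phi_t(\gamma,y)<1$. Then $\Phi(\gamma,t)<t$ for some $t$. In the branching case we have $\Phi(\gamma,y)=y$ and take $t$ slightly greater than $y$. In the linear case $\Phi$ is affine in $t$, and we take $t$ large. By continuity, $\Phi(s,t)<t$ for some $s<\gamma$. Hence $D_B(s)\le t<\infty$, which contradicts the equality $\gamma_B=\gamma$.
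\quad$\square$

Thus the singularities of $\Phi$, which may be complicated because of the ambiguity, lie strictly beyond the point that determines the asymptotics.

\subsection{Calculation of the limit constant}

We use the following case of the Tauberian theorem of Delange~\cite{Delange}.

\textit{Let $V$ be nondecreasing on $[0,\infty)$, and let $\psi(s)=\int_0^\infty e^{-sz}\,dV(z)$ converge for $\operatorname{Re}s>\gamma>0$. Suppose that $\psi$ extends holomorphically to every point of the line $\operatorname{Re}s=\gamma$ except $\gamma$. Suppose also that near $\gamma$
\[
\psi(s)=g_1(s)(s-\gamma)^{-\omega}+g_2(s),
\]
where $\omega>0$, the functions $g_1,g_2$ are holomorphic at $\gamma$, and $g_1(\gamma)\ne0$. Then
\[
V(z)\sim\frac{g_1(\gamma)}{\gamma\,\Gamma(\omega)}\,e^{\gamma z}z^{\omega-1}.
\]}

\noindent{\bf Proof of item 1 of Theorem~\ref{th:main}.}\
The equalities $\Phi(\gamma,y)=y$ and $\Phi_t(\gamma,y)=1$ say that $\mu$ is a probability distribution under which $k$ has mean~1. By Lemma~\ref{lem:skel}, the quantities $H$, $\sigma^2$ and $a$ are finite. They are positive because $k$ is not constant under $\mu$ and $S$ derives a skeleton with a star. Since $\gamma\ln P^\circ_B(u)=\ln\mu(u)-(k(u)-1)\ln y$, we obtain
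\[
\Phi_s(\gamma,y)=-\frac{yH}\gamma,\qquad \Phi_{tt}(\gamma,y)=\frac{\sigma^2}y.
\]
Near $(\gamma,y)$ the equation $\Phi(s,t)=t$ can thus be solved for $s$:
\[
s-\gamma=\frac{\gamma\sigma^2}{2y^2H}(t-y)^2\bigl(1+O(t-y)\bigr),
\]
where the right-hand side is holomorphic. We take the square root and invert. The function $D_B$ is continuous in the half-plane $\operatorname{Re}s\ge\gamma$ and is less than $y$ for real $s>\gamma$. Hence near $\gamma$ it is a holomorphic function of $\sqrt{s-\gamma}$, and
\[
D_B(s)=y-\frac y\sigma\sqrt{\frac{2H}\gamma}\,\sqrt{s-\gamma}+O(s-\gamma).
\]
By~(\ref{eq:fixed}), $D_S$ is a holomorphic function of $\sqrt{s-\gamma}$ as well. The derivative of $\Phi_S$ with respect to $t$ at $(\gamma,y)$ equals $a/y$. So $-D_S'$ has the form required by Delange's theorem, with
\[
\omega=\frac12,\qquad g_1(\gamma)=\frac a\sigma\sqrt{\frac H{2\gamma}}.
\]

Now let $s=\gamma+i\xi$, where $\xi\ne0$ is real. By the arithmetic condition, the numbers $P_B(w)^{i\xi}$ are not all equal, so $|D_B(s)|<y$. Consequently,
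\[
|\Phi_t(s,D_B(s))|\le\Phi_t(\gamma,|D_B(s)|)<1.
\]
By the implicit function theorem $D_B$, and with it $D_S$, extends holomorphically to the point $s$.

The function $-D_S'$ is the Laplace--Stieltjes transform of $V(z)=\int_0^zx\,dQ(x)$. Hence $V(z)\sim g_1(\gamma)\gamma^{-1}(\pi z)^{-1/2}e^{\gamma z}$. For each $\eta\in(0,1)$,
\[
(1-\eta)z\,\bigl(Q(z)-Q((1-\eta)z)\bigr)\le V(z)\le zQ(z),
\]
and $Q((1-\eta)z)\le V((1-\eta)z)+Q(1)=o(V(z)/z)$. Therefore
\[
Q(z)\sim\frac{V(z)}z\sim\frac a\sigma\sqrt{\frac H{2\pi}}\;e^{\gamma z}(\gamma z)^{-3/2}.
\]
By~(\ref{eq:equiv}), this is formula~(\ref{eq:main}).

Finally, let the numbers $P_B(w)$ belong to one geometric progression, and suppose that a finite positive limit exists. By~(\ref{eq:equiv}), the jump of $Q$ at $z$ is $o(Q(z))$. Let $Q_B$ be the counting function for $P_B$. Irreducibility and~(\ref{eq:glue}) give $Q(z-C)\le Q_B(z)\le Q(z+C)$, so $Q_B\asymp Q$. The function $Q_B$ grows exponentially and jumps only on an arithmetic progression. Hence it has jumps of size at least $cQ(z)$ at arbitrarily large $z$. Place the strings that form such a jump into one fixed pair of brackets of a fixed sentence. By~(\ref{eq:factor}), we obtain a jump of $Q$ of at least the same size at $z+\mbox{const}$. This is a contradiction.
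\quad$\square$

\medskip
\noindent{\bf Proof of item 2 of Theorem~\ref{th:main}.}\
Here $\Phi_A(s,t)=\Phi_{A,0}(s)+\Phi_{A,1}(s)\,t$, and~(\ref{eq:fixed}) gives
\[
D_S=\Phi_{S,0}+\frac{\Phi_{S,1}\Phi_{B,0}}{1-\Phi_{B,1}}.
\]
By Lemma~\ref{lem:skel}, the four coefficients are holomorphic for $\operatorname{Re}s>\gamma-\varepsilon$, and $\Phi_{B,1}(\gamma)=1$. Thus $\mu$ is a probability distribution. Since there is a skeleton without stars, all the numbers $P_B^\circ(u)$ with $k(u)=1$ are less than~1, and $H/\gamma=-\Phi_{B,1}'(\gamma)$ is finite and positive.

The function $D_S$ has a simple pole at $\gamma$ with residue $a\gamma/H$. The equality $\Phi_{B,1}(\gamma+i\xi)=1$ requires that $P^\circ_B(u)^{i\xi}=1$ on the support of $\mu$. For $\xi\ne0$ this is excluded by the arithmetic condition. Delange's theorem with $\omega=1$ gives $Q(z)\sim ae^{\gamma z}/H$, which is~(\ref{eq:mainlin}).

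If the condition fails, apply the discrete renewal theorem to the step $-\ln P_B^\circ(u)$ under the distribution $\mu$. For arbitrarily large $z$ it gives at least $ce^{\gamma z}$ sequences of one-star skeletons whose probabilities have the product $e^{-z}$. Nest these skeletons, and complete the result by fixed outer and inner skeletons. We obtain a jump of $Q$ of size at least $ce^{\gamma z}$ at $z+\mbox{const}$, which is incompatible with~(\ref{eq:equiv}) for $\theta=0$.
\quad$\square$

\section{The power law for an arbitrary grammar}

Any tree can be cut into a bounded number of loops and separate rules. Indeed, if the root is labelled $A$, choose a node labelled $A$ with no other such node below it. The part above this node is a loop. We take the node as a separate rule and repeat the procedure in the trees below it, which no longer contain $A$. The depth of this recursion is at most the number of nonterminals. We call the result the \textit{loop decomposition}.

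\begin{mylemma}
\label{lem:loops}
Let the grammar be admissible and $0<s\le1$. The inequality $F_{A,A}(i,j)\le1$ holds for all $A,i,j$ if and only if $s\ge\gamma$. In this case $U_n\le Cn^C$ for $n\ge1$.
\end{mylemma}
{\bf Proof.}\
The nesting of loops with prescribed lengths is injective on yields. So by~(\ref{eq:glue}) and~(\ref{eq:complete}), for every $K\ge1$,
\[
F_{A,A}(i,j)^K\le F_{A,A}(Ki,Kj)\le C\sum_wP(w)^s.
\]
Letting $K\to\infty$, we obtain $F_{A,A}(i,j)\le1$ for $s>\gamma$, and by continuity for $s=\gamma$.

Conversely, let all these inequalities hold. The loop decomposition has finitely many schemes, and there are polynomially many choices for the lengths of the pieces. By the cutting principle, $Z_n\le Cn^C$, and~(\ref{eq:complete}) gives the bound for $U_n$. By~(\ref{eq:size}), the series $\sum_nZ_n(s')$ then converges for each $s'>s$. Hence $s\ge\gamma$.
\quad$\square$

\medskip
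\noindent{\bf Proof of Theorem~\ref{th:all}.}\
Let $s=\gamma$. By~(\ref{eq:size}) and Lemma~\ref{lem:loops}, for large $z$
\begin{equation}
\label{eq:up}
Q(z)\le e^{\gamma z}\sum_{n\le Cz}Z_n\le z^Ce^{\gamma z}.
\end{equation}

For the lower bound, choose a nonterminal with exponent $\gamma$ from which the fewest nonterminals are reachable. In view of~(\ref{eq:glue}), we may take it as the start symbol. Then every nonterminal $A$ from which $S$ is not reachable satisfies $\gamma_A<\gamma$.

By Lemma~\ref{lem:basic}, the sequence $Z_n(\gamma)$ does not decay exponentially. So~(\ref{eq:crit}) fails for every $m\ge2J$. Since $\chi_m$ grows at most polynomially, $\tau_m\ge m^{-C}$ for all large $m$. By~(\ref{eq:complete}), $Z_n\ge m^{-C}$ for some $n$ between $m/(2J)$ and $m+g$.

In the loop decomposition of a tree with $n$ letters some loop has at least $cn$ letters. For given lengths, each of the other loops contributes a factor of at most~1. Hence there are $A,i,j$ such that
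\[
cm\le i+j\le Cm,\qquad F_{A,A}(i,j)\ge m^{-C}.
\]
If $\gamma_A<\gamma$, then $F_{A,A}(i,j)$ is exponentially small in $i+j$, by~(\ref{eq:glue}) and Lemma~\ref{lem:basic}. So for large $m$ the symbol $S$ is reachable from $A$. Attaching fixed contexts above and below, we may assume that $A=S$.

For these lengths the nonzero values of $f_{S,S}(u,v)$ lie between $e^{-Cm}$ and $e^{-cm}$. Group them according to the integer part of the logarithm. The pigeonhole principle gives the following statement, with some constants $m_0$ and $C_1$.

\textit{For each $m\ge m_0$ there are a number $z_m\in[cm,C_1m]$ and a family of at least $m^{-C}e^{\gamma z_m}$ pairs $(u,v)$, all with the same $|u|$ and the same $|v|$, such that $f_{S,S}(u,v)\ge e^{-z_m}$.}

Given a large $z$, take $m=\lfloor z/C_1\rfloor$ and subtract $z_m$ from $z$. Repeat this with the remainder until it becomes less than $C_1m_0$. Each step removes at least a fixed proportion of the remainder, so there are $O(\ln z)$ steps. Choose one pair from each of the corresponding families, nest the pairs, and put a fixed sentence $w_0$ in the middle. The lengths are prescribed, so different choices give different sentences. By~(\ref{eq:glue}), their probabilities are at least $e^{-z}P(w_0)$. Consequently,
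\begin{equation}
\label{eq:low}
Q(z)\ge\exp\{\gamma z-C\ln^2z\}
\end{equation}
for large $z$. Relations~(\ref{eq:inverse}), (\ref{eq:up}) and~(\ref{eq:low}) give the stated bounds for $p(r)$.

It remains to describe the algorithm. Let $s\in(0,1)$ be rational. By Lemma~\ref{lem:loops}, $s<\gamma$ if and only if $F_{A,A}(i,j)>1$ for some $A,i,j$. By Lemmas~\ref{lem:basic} and~\ref{lem:finite} and inequality~(\ref{eq:complete}), $s>\gamma$ if and only if~(\ref{eq:crit}) holds for some $m\ge2J$. Each of these is a strict inequality for an explicit finite expression, so if it is true, it can be verified in finite time. We run these tests in parallel for all rational $s$ and stop when the lower and upper bounds obtained are close enough.
\quad$\square$

\section{Bounds for the logarithmic factor}

In this section $s=\gamma$. By Theorem~\ref{th:all} and~(\ref{eq:size}), the length of the sentence of rank $r$ has the order $\ln r$. Thus an interval of ranks $[R,R^2)$ is covered by a bounded number of intervals of lengths $[n,2n)$ with $n\asymp\ln R$, and conversely. So it suffices to estimate the sums $\sum_{n\le m<2n}Z_m$.

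\subsection{The lower bound}

{\bf Proof of item 1 of Theorem~\ref{th:log}.}\
Suppose that $(\ln R)^{3/(2\gamma)}M(R)\to0$. Then $\sum_{n\le m<2n}Z_m=o(n^{-1/2})$. By~(\ref{eq:complete}), all the sums $\sum_nZ_n^A$ are finite and $\chi_n=o(\sqrt n)$. Therefore the function
\[
X(x)=\sum_{A,A'}\sum_{u,v}f_{A,A'}(u,v)^\gamma x^{|u|+|v|},\qquad 0<x<1,
\]
satisfies $X(x)=o((1-x)^{-1/2})$ as $x\to1$. On the other hand, $X(x)\to\infty$ by Corollary~\ref{co:sharp} and Lemma~\ref{lem:basic}.

The function $xX'(x)$ is the same sum taken over pairs $(u,v)$ with one distinguished letter. In a context with such a yield we take as separate rules the lowest node that has both the hole and this letter below it, and the node that produces this letter. (These two nodes may coincide.) The pieces are at most three contexts and at most $2d$ complete trees. The scheme, supplemented by the place of the distinguished letter in its rule, takes finitely many values. Together with the yields of the pieces it determines $(u,v)$ and the distinguished letter. The complete trees contribute bounded factors, and $X\ge1$. So the cutting principle gives
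\[
xX'(x)\le CX(x)^3.
\]
Thus $(X^{-2})'\ge-C$ on $[1/2,1)$. Integrating from $x$ to 1, we obtain $X(x)^{-2}\le C(1-x)$. This contradicts the relation $X(x)=o((1-x)^{-1/2})$.
\quad$\square$

\subsection{The upper bound}

Let the grammar be admissible, irreducible and branching. For a nonnegative function $h$ on strings put $\|h\|=(\sum_wh(w)^\gamma)^{1/\gamma}$. Since $\gamma<1$, the Minkowski inequality is reversed:
\begin{equation}
\label{eq:mink}
\Bigl\|\sum h_\iota\Bigr\|\ge\sum\|h_\iota\|.
\end{equation}
We need one more elementary fact. If a family of at most $I$ functions satisfies $0\le h_\iota\le h$ and $\sum h_\iota\ge Nh$, then
\begin{equation}
\label{eq:spread}
\sum\|h_\iota\|\ge I^{1-1/\gamma}N^{1/\gamma}\|h\|.
\end{equation}
Indeed, $h_\iota^\gamma\ge h^{\gamma-1}h_\iota$ wherever $h>0$. Hence $\sum\|h_\iota\|^\gamma\ge N\|h\|^\gamma$, and it remains to use the convexity of $x^{1/\gamma}$.

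For trees and loops, respectively, put
\[
T(n)=\sum_{n\le m<2n}Z_m^{1/\gamma},\qquad L(n)=\sum_{i+j\le3n}F_{S,S}(i,j)^{1/\gamma}\ge1.
\]

\begin{mylemma}
\label{lem:fork}
The product $T(n)L(n)$ is bounded.
\end{mylemma}
{\bf Proof.}\
Since the grammar is irreducible and branching, there is a tree with root $S$ and exactly two unexpanded nonterminals, both equal to $S$. We fix it, call it the \textit{fork}, and denote its weight by $q$. Let $n$ exceed the number of letters in the fork.

We build a tree from $K$ successive blocks. A block begins with a loop at $S$ that has at most $3n$ letters. The fork is placed in the hole of this loop, and a tree whose number of letters lies in $[n,2n)$ is placed in the left hole of the fork. The right hole receives the next block. The right hole of the last fork receives one more tree whose number of letters lies in $[n,2n)$. The result has at most $N=(6K+2)n$ letters.

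In each copy of the fork consider the node at which the paths to the two holes separate. It has two children that cover at least $n$ letters each. A tree with at most $N$ letters has fewer than $N/n$ nodes with this property. The set of the $K$ chosen nodes determines the copies of the fork, and hence all the other parts. So a given tree is obtained in at most $2^{6K+2}$ ways.

Let $\iota$ be the list of the lengths of all the parts, including both lengths for each loop. Let $h_\iota(w)$ be the total weight of the constructions with these lengths that yield $w$. We have shown that $\sum_\iota h_\iota(w)\le2^{6K+2}P(w)$, and this sum vanishes for $|w|>N$. For a fixed $\iota$ the sentence determines the yields of the parts. Hence $\|h_\iota\|$ equals $q^K$ times the product of the corresponding numbers $Z_m^{1/\gamma}$ and $F_{S,S}(i,j)^{1/\gamma}$. By~(\ref{eq:mink}) and Lemma~\ref{lem:loops},
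\[
q^KT(n)^{K+1}L(n)^K\le2^{6K+2}\,CN^C.
\]
Taking $K$th roots and letting $K\to\infty$ with $n$ fixed, we obtain $T(n)L(n)\le64/q$.
\quad$\square$

\medskip
To compare $L(n)$ with $nT(n)$, we need many places at which a tree can be turned into a loop. For $|w|=m$ write $P(w)=P_m^-(w)+P_m^+(w)$, where $P_m^-$ is the contribution of the trees with fewer than $\varepsilon m$ end nodes. On strings of other lengths both functions are zero.

\begin{mylemma}
\label{lem:pattern}
Under the assumptions of item 3 of Theorem~\ref{th:log}, there is $\varepsilon>0$ such that $\|P_m^-\|\le Ce^{-cm}$.
\end{mylemma}
{\bf Proof.}\
If no right side contains exactly one nonterminal, then more than half of the nodes of any tree are end nodes. In this case $P_m^-=0$ for $\varepsilon=1/(2d)$.

Let $\gamma>1/2$. For each nonterminal $A$ fix a loop $\Lambda_A$ that contains an end node, and distinguish one such node in it. These loops exist because the grammar is irreducible and branching. Let $\varepsilon<1/(2d)$, $m\ge1/\varepsilon$ and $K=\lceil\varepsilon m\rceil$. The constants in the following estimates do not depend on $\varepsilon$.

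In a tree counted by $P_m^-$ choose $K$ nodes. This can be done in at least $\binom{\lceil m/d\rceil}K\ge(c/\varepsilon)^K$ ways. Above each chosen node insert the loop $\Lambda_A$, where $A$ is the label of the node.

To record the choice, enclose the segment covered by each chosen node in a pair of auxiliary parentheses labelled $A$, and then replace the $m$ letters by blanks. Call the resulting string $\iota$ the \textit{pattern}. The number of patterns is at most $\binom{m+2K}{2K}C^K\le(C/\varepsilon)^{2K}$. In a given tree, different choices have different patterns, because a node is determined by its segment. Let $h_\iota(w)$ be the total weight of the trees counted by $P_m^-(w)$ that admit the pattern~$\iota$. Then $h_\iota\le P_m^-$ and $\sum_\iota h_\iota\ge(c/\varepsilon)^KP_m^-$. By~(\ref{eq:spread}),
\begin{equation}
\label{eq:pat1}
\sum_\iota\|h_\iota\|\ge\bigl(c\,\varepsilon^{1/\gamma-2}\bigr)^K\|P_m^-\|.
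\end{equation}

The new sentence is obtained by substituting fixed strings for the parentheses. For a given pattern it is an injective function of $w$, and its length is at most $Cm$. The insertion multiplies the weight of a tree by at least $c^K$. The new tree has at most $CK$ end nodes. To undo the insertion, it suffices to say for each end node whether it is the distinguished node of an inserted loop, and of which $\Lambda_A$. So a given new tree arises in at most $C^K$ ways.

We transfer each function $h_\iota$ to the new sentences, which does not change $\|h_\iota\|$. The sum of the transferred functions is at most $C^KP$. By~(\ref{eq:mink}) and Lemma~\ref{lem:loops},
\begin{equation}
\label{eq:pat2}
\sum_\iota\|h_\iota\|\le C^Km^C.
\end{equation}
Inequalities~(\ref{eq:pat1}) and~(\ref{eq:pat2}) give $\|P_m^-\|\le m^C(C\varepsilon^{2-1/\gamma})^K$. Since $2-1/\gamma>0$, it remains to take $\varepsilon$ small.
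\quad$\square$

\begin{mylemma}
\label{lem:open}
Under the same assumptions, $nT(n)\le CL(n)$.
\end{mylemma}
{\bf Proof.}\
We may assume that $n$ is large. Let $n\le m<2n$. Take a rule $e\colon A\to x$ with no nonterminals in $x$, and a position $t\in\{1,\ldots,m\}$. Let $h_{e,t}(w)$ be the total weight of the trees counted by $P_m^+(w)$ in which the rule $e$ produces a segment that begins at $t$. Then $h_{e,t}\le P_m^+$ and $\sum_{e,t}h_{e,t}\ge\varepsilon mP_m^+$. There are at most $Cm$ such functions, so~(\ref{eq:spread}) gives
\[
\sum_{e,t}\|h_{e,t}\|\ge cm\|P_m^+\|.
\]

Replace the indicated end node by a fixed context from $A$ to $S$. The tree becomes a loop at $S$. For given $e$, $t$ and $m$ this operation is injective both on trees and on their yields, and it multiplies the weight by a constant. Hence $F_{S,S}(i,j)^{1/\gamma}\ge c\|h_{e,t}\|$, where $i-t$ and $i+j-m$ depend only on $e$. For a given $e$, different pairs $(m,t)$ lead to different pairs $(i,j)$, and $i+j\le3n$. Summing, we obtain
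\[
L(n)\ge cn\sum_{n\le m<2n}\|P_m^+\|.
\]
Finally, $Z_m^{1/\gamma}\le2^{1/\gamma}(\|P_m^+\|+\|P_m^-\|)$. Lemma~\ref{lem:pattern} and the inequality $L(n)\ge1$ complete the proof.
\quad$\square$

\medskip
\noindent{\bf Proof of items 2 and 3 of Theorem~\ref{th:log}.}\
Lemma~\ref{lem:fork} and the inequality $L(n)\ge1$ give $T(n)\le Cn^{1-b}$ with $b=1$. Under the assumptions of item~3, Lemmas~\ref{lem:fork} and~\ref{lem:open} give $nT(n)^2\le C$, which is the same bound with $b=3/2$. By the H\"older inequality,
\[
\sum_{n\le m<2n}Z_m\le n^{1-\gamma}T(n)^\gamma\le Cn^{1-\gamma b}.
\]
Hence $M(R)=O((\ln R)^{-b})$. If $p(r)\asymp r^{-\alpha}$, then $\alpha=1/\gamma$ by Theorem~\ref{th:all}, and so $M(R)\asymp1$. This contradicts the bound just proved.
\quad$\square$

\section{Conclusion}

The power law of the monkey model extends to every admissible context-free grammar, up to the factor given in Theorem~\ref{th:all}. For an irreducible branching grammar it cannot hold in the pure form~(\ref{eq:order}). A single pair of brackets, together with the arithmetic condition, gives the exact law~(\ref{eq:main}), however ambiguous the rest of the grammar is.

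One example shows that both bounds in~(\ref{eq:window}) are attained, and that the assumption on brackets cannot be removed from Theorem~\ref{th:main}. Consider the rules
\[
S\to SS,\qquad S\to S[S],\qquad S\to\omega_1,\qquad S\to\omega_2
\]
with probabilities $q$, $\delta$, $p_1$, $p_1$, where $q>0$ and $q+\delta<1/2$. A sentence of length $n$ without brackets has the probability
\[
x_n=\frac1n\binom{2n-2}{n-1}q^{n-1}p_1^n\asymp n^{-3/2}(4qp_1)^n.
\]
Let $\delta=0$, so that the second rule is absent. Then the sentences of length $n$ have ranks of the order $2^n$. Hence~(\ref{eq:b}) holds with $1/\gamma=-\log_2(4qp_1)$ and $b=3/2$.

Now let $\delta>0$. We have $x_1x_3/x_2^2=2$ and $x_2x_4/x_3^2=5/4$, and the ratio $\log2/\log(5/4)$ is irrational. So the arithmetic condition of Theorem~\ref{th:main} holds, and $b=3/(2\gamma)$, no matter how small $\delta$ is. In both cases $\gamma>1/2$ as soon as $4qp_1>1/4$.

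Several questions remain open. We have not obtained exact asymptotics for general ambiguous grammars without brackets, and we do not know whether they always satisfy~(\ref{eq:b}) with some $b$. We also do not know whether the lower bound in Theorem~\ref{th:all} can be replaced by a power of $\ln r$ for all ranks, or whether the additional assumption in item~3 of Theorem~\ref{th:log} is needed. Finally, it would be interesting to find out which values strictly between $3/2$ and $3/(2\gamma)$ occur for irreducible grammars. The two ends resemble the phases of the RNA model~\cite{BH} in which two folds of one sequence are, respectively, independent on large scales and bound together. Intermediate values may therefore correspond to transition points.

\begin{thebibliography}{99}
\bibitem{AMP}
{Abney, S.}, {McAllester, D.}, {and} {Pereira, F.}:
\newblock Relating probabilistic grammars and automata.
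\newblock \emph{Proc. 37th Annual Meeting of the Association for Computational Linguistics}, (1999), 542--549.
\bibitem{AN}
{Aizenman, M.} {and} {Newman, C.~M.}:
\newblock Tree graph inequalities and critical behavior in percolation models.
\newblock \emph{J. Statist. Phys.}~\textbf{36}, (1984), 107--143.
\bibitem{ASFH}
{Aizenman, M.}, {Schenker, J.~H.}, {Friedrich, R.~M.}, {and} {Hundertmark, D.}:
\newblock Finite-volume fractional-moment criteria for Anderson localization.
\newblock \emph{Comm. Math. Phys.}~\textbf{224}, (2001), 219--253.
\bibitem{BD}
{Banderier, C.} {and} {Drmota, M.}:
\newblock Formulae and asymptotics for coefficients of algebraic functions.
\newblock \emph{Combin. Probab. Comput.}~\textbf{24}, (2015), 1--53.
\bibitem{BC}
{Bevan, D.} {and} {Cond\'e, J.}:
\newblock Introducing irrational enumeration: analytic combinatorics for objects of irrational size. Preprint, 2024.
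\bibitem{BLela}
{Bochkarev, V.~V.} {and} {Lerner, E.~Yu.}:
\newblock Strong power and subexponential laws for an ordered list of trajectories of a Markov chain.
\newblock \emph{Electron. J. Linear Algebra}~\textbf{27}, (2014), 534--556.
\bibitem{BL}
{Bochkarev, V.~V.} {and} {Lerner, E.~Yu.}:
\newblock The exact power law and Pascal pyramid. Preprint, 2016.
\href{http://arxiv.org/abs/1605.09052}{arXiv:1605.09052}.
\bibitem{BG}
{Bridson, M.~R.} {and} {Gilman, R.~H.}:
\newblock Context-free languages of sub-exponential growth.
\newblock \emph{J. Comput. System Sci.}~\textbf{64}, (2002), 308--310.
\bibitem{BH}
{Bundschuh, R.} {and} {Hwa, T.}:
\newblock Statistical mechanics of secondary structures formed by random RNA sequences.
\newblock \emph{Phys. Rev. E}~\textbf{65}, (2002), 031903.
\bibitem{CM}
{Conrad, B.} {and} {Mitzenmacher, M.}:
\newblock Power laws for monkeys typing randomly: the case of unequal probabilities.
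\newblock \emph{IEEE Trans. Inform. Theory}~\textbf{50}, (2004), 1403--1414.
\bibitem{DG}
{De Giuli, E.}:
\newblock Scaling limit of the Random Language Model. Preprint, 2026.
\href{http://arxiv.org/abs/2606.28105}{arXiv:2606.28105}.
\bibitem{Delange}
{Delange, H.}:
\newblock G\'en\'eralisation du th\'eor\`eme de Ikehara.
\newblock \emph{Ann. Sci. \'Ecole Norm. Sup.} (3)~\textbf{71}, (1954), 213--242.
\bibitem{EFP}
{Edwards, R.}, {Foxall, E.}, {and} {Perkins, T.~J.}:
\newblock Scaling properties of paths on graphs.
\newblock \emph{Electron. J. Linear Algebra}~\textbf{23}, (2012), 966--988.
\bibitem{Fl}
{Flajolet, P.}:
\newblock Analytic models and ambiguity of context-free languages.
\newblock \emph{Theoret. Comput. Sci.}~\textbf{49}, (1987), 283--309.
\bibitem{FS}
{Flajolet, P.} {and} {Sedgewick, R.}:
\newblock \emph{Analytic combinatorics}.
\newblock Cambridge University Press, Cambridge, 2009.
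\bibitem{JvR}
{Janse van Rensburg, E.~J.}:
\newblock On the number of trees in $\mathbb Z^d$.
\newblock \emph{J. Phys. A}~\textbf{25}, (1992), 3523--3528.
\bibitem{Kesten}
{Kesten, H.}:
\newblock On the number of self-avoiding walks.
\newblock \emph{J. Math. Phys.}~\textbf{4}, (1963), 960--969.
\bibitem{Madras}
{Madras, N.}:
\newblock A rigorous bound on the critical exponent for the number of lattice trees, animals, and polygons.
\newblock \emph{J. Statist. Phys.}~\textbf{78}, (1995), 681--699.
\bibitem{miller}
{Miller, G.~A.}:
\newblock Some effects of intermittent silence.
\newblock \emph{Amer. J. Psychol.}~\textbf{70}, (1957), 311--314.
\bibitem{Simon}
{Simon, B.}:
\newblock Correlation inequalities and the decay of correlations in ferromagnets.
\newblock \emph{Comm. Math. Phys.}~\textbf{77}, (1980), 111--126.
\end{thebibliography}
\end{document}
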